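# A Second Output Removes the Unfavourable Critical Points of a Simple Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

For shallow ReLU networks with one input and one output, well resolved critical points of the $L_2$ loss attain optimal approximation rates on each convex or concave part of the target. On the whole domain, critical points can be poor at every width. This paper shows that, generically, the defect is particular to scalar outputs. For a generic smooth target with two or more outputs and every sufficiently large width, the loss has exactly one critical point with distinct breakpoints inside the domain, up to permutation of the neurons. It is the global minimizer, no other local minimum has all its breakpoints inside the domain, and gradient flow with optimized outer weights converges to it from every initial grid. Neither convexity nor resolution is assumed. Every smooth scalar target can be brought into this situation by two random auxiliary outputs, at an arbitrarily small cost in the asymptotic error constant.

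## 1 Introduction

This paper studies how the number $d$ of outputs affects the loss landscape of the ReLU network

$$f_\theta(x):=a_0+a_1x+\sum_{j=1}^m W_j\,\sigma(x-B_j),\qquad a_0,a_1,W_j\in\mathbb R^d,\quad B_j\in\mathbb R, \tag{1}$$

trained with the $L_2$ loss on a smooth target $f\colon D\to\mathbb R^d$, where $D=[0,1]$. The problem is under-parametrized at every width, and the error depends on where the breakpoints $B_j$ end up. We begin with what is known for $d=1$.

**One Output** Welper (2024) proves that sufficiently well resolved critical points equidistribute $|f''|^{2/5}$ and attain the error bound of optimal adaptive approximation. These statements hold separately on each subdomain where $f$ is convex or concave, and that paper points out that the allocation of breakpoints among the subdomains may be suboptimal. Some restriction is indeed necessary: already a cubic polynomial has critical points with arbitrarily many distinct breakpoints and error bounded away from zero (Section 5).

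The subdomains are separated by zeros of $f''$. A scalar cannot reverse its sign without passing through zero, but a vector can turn around the origin. This suggests a question:

(Q1) Do the separate subdomains, and with them the unfavourable critical points, disappear when several outputs share the hidden neurons?

**Several Outputs** There are two reasons for doubt. First, $f''\neq0$ alone does not exclude unfavourable critical points, as we also show in Section 5. Second, the scalar theory rests on the fact that a critical point is the best affine fit on each interval between breakpoints. For $d$ outputs this would take $d$ equations per breakpoint, but the gradient supplies only one. The outer weights can no longer be eliminated locally, and all intervals are coupled.

A positive answer would also matter for scalar problems, because outputs can be added at will:

(Q2) Can the landscape of a given scalar target be repaired by training it together with auxiliary outputs?

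**New Contributions** We answer both questions affirmatively. Let $d\ge2$ and let $f\in C^5(D;\mathbb R^d)$ be generic, in the sense of Baire category or of random perturbation. Then, for all sufficiently large $m$:

1. Every critical point with $m$ distinct breakpoints inside the domain represents the unique best approximation of width $m$. It equidistributes $|f''|^{2/5}$ on the whole domain and satisfies
$$\|f-f_\theta\|_{L_2(D)}=\frac{1+O(1/m)}{\sqrt{720}\,m^2}\,\|f''\|_{L_{2/5}(D)}. \tag{2}$$
2. Every local minimum with all breakpoints inside the domain is global.
3. Gradient flow for the breakpoints, with optimized outer weights, converges to the global minimum from every initial grid.

It suffices to perturb two components of the target. Hence the results apply to any smooth scalar target after two small random outputs are appended.

**Free Knot Splines** The closest classical result is due to Barrow et al. (1978). For smooth scalar $f$ with $f''>0$, the best linear spline with free knots is unique if $\log f''$ is concave or if there are sufficiently many knots. Chow (1982) extends this to piecewise polynomials of higher order. Our results allow every component of $f''$ to change sign, and they determine all critical points with sufficiently many distinct breakpoints in the domain.

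**Landscape Analysis** Spurious minima of shallow ReLU networks are constructed by Safran & Shamir (2018) and Christof & Kowalczyk (2024). Cheridito et al. (2022) classify the critical points for affine targets. Huang et al. (2026) give a scalar polynomial target in three variables with suboptimal local minima at every effective width.

On the positive side, Zimmermann et al. (2026) show that a skip connection removes spurious minima with non-negative outer weights for planar teacher networks, where zero loss is attainable. Liang et al. (2018) and Kawaguchi & Kaelbling (2019) remove bad local minima with special neurons and a regularizer. Here the target is not representable, all neurons are ReLUs, and there is no regularizer.

**Multi-Task Learning** Nakhleh et al. (2024) observed that additional, even unrelated, outputs can create uniqueness. They prove that univariate minimum norm interpolation of finite data by wide networks has a unique solution for almost all labels with at least two outputs. Their theorem concerns global minimizers, whose breakpoints lie at the data points. It does not address other critical points or the adaptive placement of a limited number of neurons.

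**Notations** We write $|\cdot|$ and $u\cdot v$ for the Euclidean norm and inner product, $g:=f''$, and $\|g\|_{L_{2/5}(D)}:=(\int_D|g|^{2/5})^{5/2}$. The positive constants $c,C$ and those in $\lesssim$, $\sim$, $O(\cdot)$ may depend on $f$, but never on the width or the breakpoints. The polynomials of degree at most $k$ are denoted by $\mathbb P^k$.

## 2 Approximation by Piecewise Linear Curves

A *grid* is a tuple $b$ with $0=b_0<\dots<b_n=1$. It has intervals $I_r:=[b_{r-1},b_r]$ of length $h_r$. A *spline* on $b$ is a continuous function $D\to\mathbb R^d$ that is affine on each $I_r$. On $D$, the networks (1) are exactly the splines on grids with $n=m+1$ intervals.

For sufficiently smooth scalar $f$, Barrow & Smith (1978) show

$$\lim_{m\to\infty}m^2\inf_\theta\|f-f_\theta\|_{L_2(D)}=\frac{1}{\sqrt{720}}\|f''\|_{L_{2/5}(D)}. \tag{3}$$

We use this only as a benchmark.

On a single interval $[x,y]$, the residual of the best affine fit has the values

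$$U(x,y):=\int_x^y\frac{(s-x)(y-s)^2}{(y-x)^2}g(s)\,ds,\qquad V(x,y):=\int_x^y\frac{(s-x)^2(y-s)}{(y-x)^2}g(s)\,ds$$

at the left and right end, respectively. This is the one-interval case of (16) below. Hence the local fits on a grid join continuously if and only if

$$V(b_{r-1},b_r)=U(b_r,b_{r+1}),\qquad 0<r<n. \tag{4}$$

For $d=1$, this is the critical point condition of Welper (2024, Lemma A.3). For $d\geq2$, it is overdetermined.

## 3 Main Results

**Setup** We consider the continuously differentiable loss $\ell(\theta):=\frac12\|f-f_\theta\|^2_{L_2(D)}$. For a grid $b$, let $s_b$ be the $L_2$ projection of $f$ onto the splines on $b$. Define the residual $\kappa:=f-s_b$, the reduced loss $L(b):=\frac12\|\kappa\|_{L_2(D)}^2$ and the vectors

$$e_r:=\kappa(b_r),\qquad p_r:=\int_{b_0}^{b_r}\kappa,\qquad w_r:=\kappa'(b_r-)-\kappa'(b_r+). \tag{5}$$

Thus $p_0=p_n=0$, and for $0<r<n$ the vector $w_r$ is the outer weight of the neuron at $b_r$. Since the outer weights are optimal, the *force* on this breakpoint is

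$$F_r:=-\partial_{b_r}L=-w_r\cdot\int_{b_r}^1\kappa=w_r\cdot p_r. \tag{6}$$

We set $F_0=F_n=0$ and call the grid *stationary* if all forces vanish.

**Cleanup** Given a critical point $\theta$ of $\ell$, let $b$ be the grid formed by $0$, $1$ and the distinct biases in $(0,1)$. The derivatives in $a_0,a_1,W_j$ show that $f_\theta=s_b$ on $D$. The derivative in a bias $B_j=b_r$ gives $W_j\cdot p_r=0$. Summing over all neurons at $b_r$ gives $F_r=0$, so $b$ is stationary. Conversely, every stationary grid defines a critical point of width $n-1$.

**Regular Targets** The definitions (5) make sense for any points $0\le c_0<\dots<c_k\le1$, $k\geq 1$, if we project in $L_2([c_0,c_k])$.

**Definition 3.1.** *Such points form an* obstruction *if*

- (O1) *$w_j\cdot p_j=0$ for $0<j<k$,*
- (O2) *$e_0=0$ in case $c_0>0$, and $e_k=0$ in case $c_k<1$,*
- (O3) *at least one of the vectors $e_0,p_1,\dots,p_{k-1},e_k$ is zero.*

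*A target $f\in C^5(D;\mathbb R^d)$ is* regular *if $f''$ has no zeros and $f$ has no obstruction.*

To show that regular targets are typical, we use the random entire function

$$u(x):=\sum_{j=0}^\infty\xi_j\frac{x^j}{j!},\qquad \xi_j\text{ independent standard Gaussian vectors in }\mathbb R^2. \tag{7}$$

**Theorem 3.2.** *Let $d\ge2$. The regular targets form a dense $G_\delta$ subset of $C^5(D;\mathbb R^d)$. Moreover, for every $f\in C^5(D;\mathbb R^d)$ and $\epsilon>0$, adding $\epsilon u$ to the last two components of $f$ gives a regular target almost surely.*

**Landscape** The following is our main theorem.

**Theorem 3.3.** *Let $f$ be regular. There is an $m_0$ such that for every $m\ge m_0$ the loss of width $m$ has a global minimizer, unique up to permutation of the neurons. Its biases are distinct and lie in $(0,1)$. Its network $f_m^*$ has the following properties.*

1. *Every critical point, of any width, with exactly $m$ distinct biases in $(0,1)$ satisfies $f_\theta=f_m^*$ on $D$.*
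2. *Every local minimum, of any width, with exactly $m$ biases in $(0,1)$, counted with multiplicity, satisfies $f_\theta=f_m^*$ on $D$.*
3. *With $n=m+1$, and uniformly over the intervals $I_r$ of $f_m^*$,*
$$\int_{I_r}|f''|^{2/5}=\frac{1+O(1/n)}{n}\int_D|f''|^{2/5},\qquad \|f-f_m^*\|_{L_2(D)}=\frac{1+O(1/n)}{\sqrt{720}\,n^2}\|f''\|_{L_{2/5}(D)}. \tag{8}$$

**Training** Optimizing the outer weights exactly and descending in the remaining ones is known as variable projection (Golub & Pereyra, 1973; Jupp, 1978). In continuous time, it reads

$$\dot b_r=-\partial_{b_r}L(b),\qquad r=1,\dots,m. \tag{9}$$

**Theorem 3.4.** *Let $f$ be regular and $m\ge m_0$. For every initial grid, the solution of (9) exists and remains a grid for all $t\ge0$. It converges to the grid of $f_m^*$.*

**Auxiliary Outputs** Theorem 3.2, formula (8) and the subadditivity of $t\mapsto t^{2/5}$ answer (Q2).

**Corollary 3.5.** *Let $f\in C^5(D;\mathbb R)$ be arbitrary and $\epsilon>0$. Almost surely, Theorems 3.3 and 3.4 apply to the target $(f,\epsilon u)\colon D\to\mathbb R^3$, and the first output $f^*_{m,1}$ of the trained network satisfies*

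$$\limsup_{m\to\infty}m^2\|f-f^*_{m,1}\|_{L_2(D)}\le\frac1{\sqrt{720}}\left(\int_D|f''|^{2/5}+\epsilon^{2/5}\int_D|u''|^{2/5}\right)^{5/2}.$$

For $\epsilon\to0$, the right hand side tends to the optimal constant in (3). The auxiliary outputs can be discarded after training.

**Discussion** *Counting Neurons:* The way neurons are counted in Theorem 3.3 is necessary. Appending a neuron with bias larger than one preserves local minima. Splitting a neuron into two equal halves preserves critical points.

*Resolution:* The theorem assumes only that there are many breakpoints. That they resolve the target everywhere is part of the conclusion.

*Inner Weights:* Part 1 carries over to neurons $W_j\sigma(V_jx-B_j)$. As in Welper (2024, Lemma 3.1), the identity $\sigma(-y)=\sigma(y)-y$ shows that the breakpoints $B_j/V_j\in(0,1)$ of a critical point form a stationary grid.

*Limitations:* The threshold $m_0$ comes from a compactness argument, and we have no bound for it. In Corollary 3.5 it depends on $\epsilon$ and $u$. Theorem 3.4 makes no claim about simultaneous gradient descent in both layers.

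## 4 Proof Idea

1. *Tension:* Let $R$ be the second antiderivative of $\kappa$ with $R(0)=R'(0)=0$. In place of (4), we use the scalar function
$$T:=|\kappa|^2-2R'\cdot\kappa'+2R\cdot g, \tag{10}$$
which we call the tension. It jumps by $2F_r$ at $b_r$, so it is continuous exactly for stationary grids. It is the Hamiltonian of the beam equation $R^{(4)}=g$, and its continuity is a Weierstrass–Erdmann corner condition. Balance laws of this kind are familiar from variational mesh adaption (Thoutireddy & Ortiz, 2004). A beam equation for a network residual also appears in Zimmermann et al. (2026).

2. *Local Uniformity:* Wherever a stationary grid is fine, $T$ is positive, controls the residual and satisfies $|T'|\lesssim T$. A blow-up argument shows $T\sim h_r^4$. Hence the interval lengths are comparable throughout any fine stretch.

3. *Uniqueness:* If the whole grid is fine, the coupling between intervals is of higher order. We obtain equidistribution together with a contraction estimate, so there is at most one such grid for each $n$.

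4. *Coarse Intervals:* Suppose a coarse interval persists as $n\to\infty$. The coarse part of the grid then borders on a stretch with vanishing tension, and the residual must vanish at the border. These are $d$ equations for the one unknown position of the border. They can be solved robustly for $d=1$, but generically not for $d\ge2$.

5. *Training:* Clusters of breakpoints repel to leading order. The flow therefore has no collisions and reaches the only stationary grid from every starting point. In particular, this grid is the global minimizer.

## 5 Unfavourable Critical Points

### 5.1 One Output Is Not Enough

**Proposition 5.1.** *Let $d=1$ and $f\in C^2(D)$. Assume that $g<0$ on $[0,z)$ and $g>0$ on $(z,1]$ for some $z\in(0,1)$, and that $V(0,1)>0$. Then there is a $y\in(z,1)$ such that for every $n\ge2$ some stationary grid with $n$ intervals has $b_1>y$.*

*Proof.* Since $V(0,z)<0<V(0,1)$, the function $V(0,\cdot)$ has a largest zero $y$ in $(z,1)$. Extend $g$ by $g(1)$ to the right of $D$. For $y\le x<x'$ we have $U(x,x')\sim V(x,x')\sim(x'-x)^2$. Moreover, $U(x,x')$ is strictly increasing in $x'$, because $(x'-s)/(x'-x)$ is.

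Hence, for $b_0=0$ and $b_1\in(y,1]$, equation (4) determines $b_2<\dots<b_n$ as continuous functions of $b_1$. They all tend to $y$ as $b_1\downarrow y$, while $b_n>1$ for $b_1=1$. Some $b_1$ therefore gives $b_n=1$. On this grid the local affine fits join continuously, so they form $s_b$ and all $p_r$ vanish. $\square$

These networks are affine on $[0,y]$, so their error is bounded below independently of $n$. The assumptions hold on a $C^3$ neighbourhood of $(x-\frac12)^3$. Thus no genericity assumption can rescue Theorems 3.3 and 3.4 for $d=1$.

### 5.2 A Non-Vanishing Second Derivative Is Not Enough

We combine this example with the sub-grid oscillations of Welper (2024, Section 5.1). Take $f=(x-\frac12)^3$ and a smooth $\varphi$ that is supported in $(0,y)$, orthogonal to $\mathbb P^1$, and has $\varphi''(\frac12)\neq0$. The second derivative of $(f,\varphi)$ has no zeros. Nonetheless, all grids from Proposition 5.1 remain stationary, with second network output zero. Here the points $0<y$ form an obstruction.

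# A Proof of the Main Results

Sections A.1–A.5 carry out the five steps of Section 4. Theorem 3.2 is proven in Appendix B. Throughout Appendix A, we assume that $f\in C^5(D;\mathbb R^d)$ and that $g$ has no zeros, so that $|g|\sim1$.

## A.1 Residual and Tension

In this section, the grid need not be stationary. Let $R(x):=\int_{b_0}^x(x-y)\kappa(y)\,dy$, so that $R'(b_r)=p_r$. The functions $1$ and $\sigma(b_r-\cdot)$ span the scalar splines. Hence the projection is characterized among all splines by

$$R(b_r)=0\quad\text{for all }r,\qquad R'(b_0)=R'(b_n)=0. \tag{11}$$

With $\bar t:=1-t$, we abbreviate

$$\alpha_r:=-\frac{6p_{r-1}}{h_r},\qquad\beta_r:=\frac{6p_r}{h_r},\qquad A_r:=\frac{h_r^2}{12}g(b_r),\qquad g_r[\psi]:=h_r^2\int_0^1\psi(t)\,g(b_{r-1}+th_r)\,dt.$$

We also set $h_0=h_{n+1}=0$, $\lambda_r:=h_r/(h_r+h_{r+1})$ and $H_r:=\max\{h_r,h_{r+1}\}$. Terms with an index outside the grid are omitted.

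**Lemma A.1.** *We have*

$$\beta_r=e_{r-1}+2e_r-g_r[t-t^3],\qquad \alpha_r=2e_{r-1}+e_r-g_r[\bar t-\bar t^3], \tag{12}$$

$$h_r\kappa'(b_r-)=3e_r-\beta_r+g_r[t^3],\qquad -h_r\kappa'(b_{r-1}+)=3e_{r-1}-\alpha_r+g_r[\bar t^3], \tag{13}$$

*where all four terms $g_r[\cdot]$ equal $3A_r+O(h_r^3)$. For $0\le r\le n$,*

$$2e_r+\lambda_re_{r-1}+(1-\lambda_r)e_{r+1}=3\lambda_rA_r+3(1-\lambda_r)A_{r+1}+O(H_r^3), \tag{14}$$

*and $|e_r|\lesssim1$. On $I_r$,*

$$\kappa(b_{r-1}+th_r)=\bar te_{r-1}+te_r-6t\bar tA_r+O(h_r^3),\qquad |R|\lesssim h_r^2\left(|e_{r-1}|+|e_r|+h_r^2\right). \tag{15}$$

*Proof.* By (11), we have $p_r=h_r\int_0^1t\,\kappa(b_{r-1}+th_r)\,dt$. Writing $6t=(t^3-t)''$ and integrating by parts twice gives the first identity in (12). The first identity in (13) is Taylor's formula for $0=R(b_{r-1})$ at $b_r$, with $R^{(4)}=g$ in the integral remainder. The other two follow by reflection. All four weights have integral $1/4$.

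Equation (14) restates $\lambda_r\beta_r+(1-\lambda_r)\alpha_{r+1}=0$. Evaluating it where $|e_r|$ is largest gives $|e_r|\lesssim1$, which is the classical argument of Ciesielski (1963). Finally, (15) follows from $\kappa''=g$, $R''=\kappa$ and (11). $\square$

Solving (12) for the residuals gives

$$e_r=\frac{2p_{r-1}+4p_r}{h_r}+g_r[t^2\bar t],\qquad e_{r-1}=-\frac{4p_{r-1}+2p_r}{h_r}+g_r[t\bar t^2]. \tag{16}$$

Inserting these into (13), we obtain

$$h_r\kappa'(b_r-)=\beta_r-\alpha_r+g_r[3t^2\bar t+t^3],\qquad h_r\kappa'(b_{r-1}+)=\beta_r-\alpha_r-g_r[3t\bar t^2+\bar t^3]. \tag{17}$$

**Lemma A.2.** *The tension (10) satisfies $T'=2R\cdot g'$ inside each interval and $T(b_r+)-T(b_r-)=2F_r$ at interior breakpoints. Its one-sided values are*

$$\begin{aligned}T(b_r-)&=|e_r|^2-\tfrac13\beta_r\cdot\left(3e_r-\beta_r+g_r[t^3]\right),\\ T(b_r+)&=|e_r|^2-\tfrac13\alpha_{r+1}\cdot\left(3e_r-\alpha_{r+1}+g_{r+1}[\bar t^3]\right).\end{aligned} \tag{18}$$

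*In particular, $T(0)=|e_0|^2$ and $T(1)=|e_n|^2$. With $\mu(v,v'):=\frac13(|v|^2+v\cdot v'+|v'|^2)$, we have*

$$T=\mu(e_{r-1},e_r)+O(h_r^2)\quad\text{on }I_r. \tag{19}$$

*Proof.* Differentiate (10), using $R''=\kappa$ and $\kappa''=g$. At a breakpoint, $T(b_r\pm)=|e_r|^2-2p_r\cdot\kappa'(b_r\pm)$. This gives the jump and, with (13), the values (18). By (12),

$$T(b_r-)=|e_r|^2-\tfrac13(e_{r-1}+2e_r)\cdot(e_r-e_{r-1})+O(h_r^2)=\mu(e_{r-1},e_r)+O(h_r^2).$$

Since $T'=O(h_r^2)$ on $I_r$, (19) follows. $\square$

## A.2 Local Uniformity

The quadratic expression (10) is indefinite. The next lemma shows that stationarity makes it coercive wherever the grid is fine, regardless of the ratios of the interval lengths.

**Lemma A.3.** *There is a $\delta_0>0$ with the following property. If $b$ is stationary and $h_i\le\delta_0$ for $|i-r|\le2$, then on $I_r$*

$$|e_{r-1}|^2+|e_r|^2+h_r^4\lesssim T,\qquad |T'|\lesssim T.$$

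*Proof.* The form $Q(e,v):=|e|^2-e\cdot v+\frac13|v|^2$ is positive definite. At an interior breakpoint $b_i$, both values in (18) equal $T(b_i)$:

$$T(b_i)=Q(e_i,\beta_i)-\tfrac12h_i\,p_i\cdot\left(g(b_i)+O(h_i)\right)=Q(e_i,\alpha_{i+1})+\tfrac12h_{i+1}\,p_i\cdot\left(g(b_i)+O(h_{i+1})\right).$$

Average the two expressions with weights $1-\lambda_i$ and $\lambda_i$. The terms with $g(b_i)$ cancel, and the expression from the shorter interval has weight at least $1/2$. With $\underline h_i:=\min\{h_i,h_{i+1}\}$ and Young's inequality,

$$T(b_i)\ge c\left(|e_i|^2+|p_i|^2/\underline h_i^2\right)-CH_i\underline h_i|p_i|\ge c|e_i|^2-CH_i^2\underline h_i^4. \tag{20}$$

The last bound also holds for $i\in\{0,n\}$, where $T(b_i)=|e_i|^2$.

Let $E:=\max_{|i-r|\le1}|e_i|$. The right hand side of (14) equals $\frac14(\lambda_rh_r^2+(1-\lambda_r)h_{r+1}^2)g(b_r)+O(H_r^3)$. For small $\delta_0$, its norm is $\gtrsim H_r^2$, so that $H_r^2\lesssim E$. By (15), it follows that $|T'|\lesssim E^2$ on $I_r\cup I_{r+1}$.

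Now apply (20) at the index where $E$ is attained. Since $\underline h_i\le H_r$, we obtain $T\ge cE^2-C\delta_0E^2$ on $I_r$. For small $\delta_0$, this proves both claims. $\square$

**Lemma A.4.** *For every $\varepsilon>0$ there is an integer $K\ge\max\{2,1/\delta_0\}$ with the following property. If $b$ is stationary and $h_i\le1/K$ for $|i-r|\le K$, then*

$$\left|\,T/|A_r|^2-1\right|\le\varepsilon\quad\text{on }I_r,\qquad |p_{r-1}|+|p_r|\le\varepsilon h_r^3.$$

*Proof.* Otherwise, there is a sequence of counterexamples with $K\to\infty$. Shift the indices so that $r$ is fixed, and define $\rho>0$ by $\rho^4=T(b_r)$.

1. *Blow-up:* By Lemma A.3, $T/\rho^4\to1$ on each fixed interval $I_i$. Moreover, $e_i/\rho^2$ and $h_i/\rho$ are eventually bounded by a constant independent of $i$. Along a diagonal subsequence, each end of the index range is constant or tends to infinity, and
$$e_i/\rho^2\to\bar e_i,\qquad A_i/\rho^2\to\bar A_i\nu,\qquad\lambda_i\to\bar\lambda_i.$$
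Here $\bar A_i\ge0$, and the unit vector $\nu=\lim g(b_i)/|g(b_i)|$ does not depend on $i$. All remainders $O(h_i^3)/\rho^2$ vanish in the limit.

2. *The limit is scalar:* By (14), the components orthogonal to $\nu$ satisfy $2|\bar e_i^\perp|\le\sup_j|\bar e_j^\perp|<\infty$, so they vanish. We identify vectors with their $\nu$ components. The limits of $\beta_i/\rho^2$ and $\alpha_i/\rho^2$ are
$$\bar\beta_i=\bar e_{i-1}+2\bar e_i-3\bar A_i,\qquad\bar\alpha_i=2\bar e_{i-1}+\bar e_i-3\bar A_i,$$
and (18) becomes
$$3(\bar e_i^2-1)=\bar\beta_i\left(\bar e_i-\bar e_{i-1}+6\bar A_i\right)=\bar\alpha_{i+1}\left(\bar e_i-\bar e_{i+1}+6\bar A_{i+1}\right). \tag{21}$$
Since $\bar\lambda_i\bar\beta_i+(1-\bar\lambda_i)\bar\alpha_{i+1}=0$, at least one of the factors $\bar\beta_i,\bar\alpha_{i+1}$ is non-positive and at least one is non-negative. At an end of the grid only one of them is present, and it is zero.

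3. *The residual is constant:* Let $M:=\sup_i\bar e_i$. Given $\tau>0$, choose $i$ with $\bar e_i\ge M-\tau$. Both second factors in (21) are at least $-\tau$. The identity with non-positive first factor gives $3(\bar e_i^2-1)\le C\tau$. Hence $M\le1$.

   For arbitrary $i$, use the identity with non-negative first factor, by symmetry $\bar\beta_i$. Then $0\le\bar\beta_i\le1+2\bar e_i$ and
$$3(1-\bar e_i^2)=\bar\beta_i\left(\bar e_{i-1}-\bar e_i-6\bar A_i\right)\le(1+2\bar e_i)(1-\bar e_i).$$
This says $(1-\bar e_i)(2+\bar e_i)\le0$. As $-\frac12\le\bar e_i\le1$, we conclude that $\bar e_i=1$.

   Now $\bar\alpha_i=\bar\beta_i=3(1-\bar A_i)$, and (21) gives $\bar A_i\in\{0,1\}$. If $\bar A_j=0$, the sign property from Step 2 shows that $I_j$ has two neighbours and that $\bar A_{j\pm1}=1$.

4. *No interval collapses:* Suppose $\bar A_j=0$, so that $h_j=o(\rho)$. Before taking the limit, stationarity gives $\alpha_j\cdot w_{j-1}=\beta_j\cdot w_j=0$. Adding these equations yields
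$$\alpha_j\cdot\kappa'(b_{j-1}-)-\beta_j\cdot\kappa'(b_j+)=\alpha_j\cdot\kappa'(b_{j-1}+)-\beta_j\cdot\kappa'(b_j-).$$
After division by $\rho^2$, the vectors $\alpha_j,\beta_j$ tend to $3\nu$, and by (13) the vectors $h_{j-1}\kappa'(b_{j-1}-)$ and $-h_{j+1}\kappa'(b_j+)$ tend to $6\nu$. So the left hand side is $\gtrsim\rho^3$. By (17), the right hand side equals
$$-|\beta_j-\alpha_j|^2/h_j+O(\rho^2h_j)\le o(\rho^3),$$
which is a contradiction.

Hence $\bar A_r=1$ and $\bar\alpha_r=\bar\beta_r=0$. Both claimed bounds therefore hold eventually along the subsequence, contrary to its choice. $\square$

Let $K_0$ be the integer for $\varepsilon=1/2$. Where the lemma applies, we have $T\sim h_i^4$ and $|(\log T)'|\lesssim1$. Since $T$ is continuous and $|D|=1$, every stationary grid satisfies

$$h_i\le1/K_0\ \text{ for }r-K_0\le i\le s+K_0\qquad\Rightarrow\qquad h_r\sim h_s, \tag{22}$$

with constants independent of $s-r\geq0$.

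## A.3 Uniqueness of Fine Stationary Grids

**Proposition A.5.** *There is a $\delta_*>0$ such that for every $n$ there is at most one stationary grid with $n$ intervals and $\max_rh_r\le\delta_*$. This grid and its spline $s_b$ satisfy the estimates (8).*

*Proof.* Let $h:=1/n\le\delta_*$. For small $\delta_*$, (22) gives $h_r\sim h$. By Lemma A.4, we can make $\pi:=h^{-3}\max_r|p_r|$ as small as we like by decreasing $\delta_*$. Define

$$\Phi(x):=\frac{\int_0^x|g|^{2/5}}{\int_0^1|g|^{2/5}},\qquad z_r:=\Phi(b_r)-\Phi(b_{r-1})\sim h.$$

1. *Comparing two grids:* Take two such grids, possibly equal. Let $\Delta$ denote the difference of corresponding quantities, and let $\zeta:=h^{-1}\max_r|\Delta z_r|$. We write $X=\mathcal O(h^k)$ if
$$|X|\lesssim h^k\text{ for both grids}\qquad\text{and}\qquad|\Delta X|\lesssim h^k\zeta.$$
This symbol obeys the usual rules for sums and products, and for reciprocals of scalars $X\sim h^k$.

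   Summing the $\Delta z_r$ gives $|\Delta b_r|\lesssim\zeta$. Hence Lipschitz functions of $(b_{r-1},b_r,b_{r+1})$ are $\mathcal O(1)$, and
$$h_r=z_r\int_0^1(\Phi^{-1})'\left(\bar t\,\Phi(b_{r-1})+t\,\Phi(b_r)\right)dt=\mathcal O(h).$$
Since $g''$ and $\Phi'''$ are Lipschitz, the integral remainders of the Taylor expansions below can be written with $\mathcal O$.

2. *Equations for $p_r$:* Let $\nu_r:=g(b_r)/|g(b_r)|$, and let $P_r$ be the orthogonal projection onto $\nu_r^\perp$. For $0<r<n$, equating the two expressions for $e_r$ from (16) gives
$$2p_r+(1-\lambda_r)p_{r-1}+\lambda_rp_{r+1}=\frac{h_rh_{r+1}}{2(h_r+h_{r+1})}Y_r, \tag{23}$$
where
$$Y_r:=g_{r+1}[t\bar t^2]-g_r[t^2\bar t]=\frac{h_{r+1}^2-h_r^2}{12}g(b_r)+\frac{h_{r+1}^3+h_r^3}{30}g'(b_r)+\mathcal O(h^4).$$
In particular, $P_rY_r=\mathcal O(h^3)$. The weights in (17) have integral $1/2$, so that
$$w_r=\frac{h_r+h_{r+1}}2|g(b_r)|\,(\nu_r+\eta_r),\qquad\eta_r=\mathcal O(h)+\sum_{|i-r|\le1}\mathcal O(h^{-3})\,p_i.$$
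Stationarity therefore reads $\nu_r\cdot p_r=-\eta_r\cdot p_r$. Combined with the projection of (23), this yields
$$2p_r=-P_r\left[(1-\lambda_r)p_{r-1}+\lambda_rp_{r+1}\right]-2(\eta_r\cdot p_r)\nu_r+\mathcal O(h^4). \tag{24}$$

3. *The coupling is small:* Taking maxima in (24) gives $2\pi\le\pi+C(h+\pi)\pi+Ch$. As $h$ and $\pi$ are small, we get $\pi\lesssim h$, that is, $|p_r|\lesssim h^4$ and $|\eta_r|\lesssim h$.

   Let $q:=\max_r|\Delta p_r|$. Then $|\Delta\eta_r|\lesssim h\zeta+h^{-3}q$, and taking differences in (24) gives $2q\le q+Chq+Ch^4\zeta$. Consequently,
$$p_r=\mathcal O(h^4),\qquad\eta_r=\mathcal O(h),\qquad\nu_r\cdot p_r=\mathcal O(h^5).$$
Since $\nu_r-\nu_{r\pm1}=\mathcal O(h)$, we also have $\nu_r\cdot p_{r\pm1}=\mathcal O(h^5)$.

4. *Equidistribution and uniqueness:* The $\nu_r$ component of (23) now gives $\nu_r\cdot Y_r=\mathcal O(h^4)$. With $\gamma_r:=(\log|g|)'(b_r)$, this is
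$$h_{r+1}^2\left(1+\tfrac25\gamma_rh_{r+1}\right)-h_r^2\left(1-\tfrac25\gamma_rh_r\right)=\mathcal O(h^4).$$
We have $\Phi''(b_r)=\frac25\gamma_r\Phi'(b_r)$. By Taylor expansion, the left hand side multiplied by $\Phi'(b_r)^2$ equals $z_{r+1}^2-z_r^2+\mathcal O(h^4)$. Hence $z_{r+1}-z_r=\mathcal O(h^3)$. Summing at most $n$ of these increments and using $\sum_rz_r=1$, we conclude
$$z_r-h=\mathcal O(h^2).$$
The size bound in this statement is the first claim in (8). The difference bound says $\zeta\lesssim h\zeta$. For small $\delta_*$ it forces $\zeta=0$, so the two grids agree.

5. *Approximation:* By (16), both $e_{r-1}$ and $e_r$ equal $A_r+O(h^3)$. By (15), we have $\kappa=(1-6t\bar t)A_r+O(h^3)$ on $I_r$. As $\int_0^1(1-6t\bar t)^2dt=1/5$,
$$\|\kappa\|^2_{L_2(I_r)}=\frac{h_r^5|g(b_r)|^2}{720}(1+O(h))=\frac{z_r^5}{720}\|g\|_{L_{2/5}(D)}^2(1+O(h)).$$
Summation over $r$ gives the second claim in (8). $\square$

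## A.4 Clusters and Coarse Intervals

The next lemma shows that clusters of breakpoints repel to leading order. For two breakpoints, it is related to the fact that best free knot approximations of continuous scalar functions have no jumps (Chui et al., 1977).

**Lemma A.6.** *Let $b$ be any grid, $0\le i<j\le n$, $\omega:=b_j-b_i$ and $0<\delta\le1$. Assume $h_i\ge\delta$ unless $i=0$, and $h_{j+1}\ge\delta$ unless $j=n$. Then*

$$F_j-F_i\ge c\,\Gamma-C\omega/\delta,\qquad\Gamma:=\begin{cases}|e_j-e_i|^2,& j=i+1,\ i>0,\ j<n,\\ |e_i|^2+|e_j|^2,&\text{else.}\end{cases}$$

*Proof.* By Lemma A.1, we have $|p_i|\lesssim h_{i+1}$ and, for $i>0$, $|\kappa'(b_i-)|\lesssim1/\delta$. Hence $T(b_i-)=|e_i|^2+O(h_{i+1}/\delta)$, and Lemma A.2 gives

$$2F_i=\mu(e_i,e_{i+1})-|e_i|^2+O(h_{i+1}/\delta). \tag{25}$$

This also holds for $i=0$, because $T(0)=|e_0|^2$. Together with the reflected formula for $F_j$,

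$$2(F_j-F_i)=\left[|e_i|^2-\mu(e_i,e_{i+1})\right]+\left[|e_j|^2-\mu(e_{j-1},e_j)\right]+O(\omega/\delta).$$

If $j=i+1$, the brackets add up to $\frac13|e_j-e_i|^2$. If in addition $i=0$, then $e_1=-2e_0+O(\omega^2)$ by (14), so that $|e_1-e_0|^2\ge|e_0|^2+|e_1|^2-C\omega^2$. The case $j=n$ is symmetric.

If $j\ge i+2$, let $M:=\max\{|e_i|,|e_j|\}$. Evaluating (14) at the largest of the intermediate residuals gives $|e_r|\le M/2+O(\omega^2)$ for $i<r<j$. For $|v'|\le M/2$, we have

$$3\left[|v|^2-\mu(v,v')\right]\ge2|v|^2-\tfrac12M|v|-\tfrac14M^2.$$

The right hand side equals $\frac54M^2$ for $|v|=M$ and is always at least $-\frac9{32}M^2$. So the brackets add up to at least $\frac{31}{96}M^2-C\omega^2$. $\square$

**Lemma A.7.** *Let $f$ be regular. Consider a sequence of grids such that either*

- (a) *all of them are stationary and $\max_rh_r$ is bounded away from zero, or*
- (b) *the number of intervals is fixed and all forces tend to zero.*

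*Then a subsequence has a fixed number of intervals and converges to a stationary grid. In particular, its limiting breakpoints are distinct.*

*Proof.* In both cases, each grid has an interval with length bounded below. Shift the indices so that this interval has a fixed index. Along a diagonal subsequence, each end of the index range is constant or tends to infinity, and $b_r,e_r,p_r,\lambda_r$ converge for every fixed $r$. We say that an interval *survives* if its limiting length is positive, and that it *collapses* otherwise.

1. *Finitely many intervals survive:* This is clear in case (b). In case (a), suppose the limiting index range is unbounded to the right. The limiting lengths are summable, so they are smaller than $1/K_0$ from some index $r_0$ on. For fixed $s>r\ge r_0+K_0$, (22) gives $\lim h_r\le C\lim h_s$. Letting $s\to\infty$ shows that $I_r$ collapses. The same argument applies to the left.

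2. *Walking along the grid:* Start at the distinguished interval and move right. At the right end $b_i$ of a surviving interval, one of four cases occurs.

   - (i) The grid ends. Then $b_i=1$ and $p_i=0$, and we stop.
   - (ii) The next interval survives. Then $w_i$ converges, $w_i\cdot p_i=0$ in the limit, and we continue.
   - (iii) A single collapsing interval is followed by a surviving one. Then $p_i,p_{i+1}\to0$ by (12), and $e_{i+1}-e_i\to0$ by Lemma A.6. We merge the two breakpoints and continue.
   - (iv) A run of collapsing intervals follows that contains at least two intervals or reaches the end of the grid. Then $p_i\to0$. We claim that also $e_i\to0$, and we stop.

   If the maximal run in (iv) is finite, the claim follows from Lemma A.6. If it is infinite, the limit of (14) gives $2|e_r|\le\max\{|e_{r-1}|,|e_{r+1}|\}$ for all $r>i$. By boundedness, $\sup_{r>i}|e_r|\le\frac12|e_i|$. The limit of (25) then reads $|e_i|^2=\mu(e_i,e_{i+1})\le\frac7{12}|e_i|^2$, which proves the claim.

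   By Step 1, the walk stops. We walk to the left in the same way.

3. *The limit:* The visited intervals converge to a partition $c_0<\dots<c_k$ of a subinterval of $D$. The splines converge on its intervals, and by (iii) the limit is continuous. The residuals are bounded, so the conditions (11) pass to the limit by dominated convergence. Hence the limit is the projection of $f$ in $L_2([c_0,c_k])$, and it satisfies (O1) and (O2).

   If (iii) or (iv) occurred, it also satisfies (O3), which is impossible for regular $f$. Therefore only (i) and (ii) occurred, and this is the assertion. $\square$

## A.5 Proof of Theorems 3.3 and 3.4

By Lemma A.7(a), stationary grids with $\max_rh_r>\delta_*$ have a bounded number of intervals. Let $m_0$ be such a bound, and fix $m\ge m_0$ and $n=m+1$. By Proposition A.5, there is at most one stationary grid with $n$ intervals, and it satisfies (8).

1. *No collisions:* The forces are $C^1$ functions on the open set of grids with $n$ intervals, and they are bounded by Lemma A.2. Suppose a solution of (9) has a finite maximal time $t_*$. Then $b(t)$ has a limit at $t_*$ in which some points coincide. Let $b_i,\dots,b_j$ be a maximal group of them. Near $t_*$ the adjacent intervals are bounded below, so Lemma A.6 gives $\dot\omega=F_j-F_i\ge-C\omega/\delta$ for $\omega=b_j-b_i$ and some $\delta>0$. This contradicts $\omega(t)\to0$.

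2. *Existence and optimality:* Since $\frac{d}{dt}L=-\sum_rF_r^2$ and $L\ge0$, the forces tend to zero along some times $t_k\to\infty$. By Lemma A.7(b), a subsequence of $b(t_k)$ converges to a stationary grid. So the unique stationary grid $b^*$ exists, and
$$L(b(0))\ge\lim_{t\to\infty}L(b(t))=L(b^*).$$
The initial grid was arbitrary. Hence $b^*$ minimizes $L$, and it is the only minimizer because minimizers are stationary.

   Every network of width $m$ is a spline on some grid with $n$ intervals, so $f_m^*:=s_{b^*}$ minimizes $\ell$. A minimizer with fewer than $m$ distinct biases in $(0,1)$ would be a spline on infinitely many grids, all minimizing $L$. Thus every minimizer has the biases of $b^*$, and these determine its outer weights. With the cleanup in Section 3, this proves Theorem 3.3 except for part 2.

3. *Convergence:* On every small sphere around $b^*$, the minimum of $L$ exceeds $L(b^*)$. The trajectory enters the enclosed ball at arbitrarily late times, and at late times it cannot cross the sphere. Hence $b(t)\to b^*$, which proves Theorem 3.4.

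4. *Local minima:* We use the neuron replication argument of Fukumizu & Amari (2000); see Fukumizu et al. (2019) for several outputs. Suppose a local minimum has two neurons $j\neq j'$ with the same bias $b_r\in(0,1)$. Replacing their outer weights by $W_j+v$ and $W_{j'}-v$ does not change the network. For small $v\in\mathbb R^d$, the new parameters are again a local minimum, so $(W_j+v)\cdot p_r=0$. Hence $p_r=0$, and the grid is an obstruction. For regular $f$, the biases in $(0,1)$ are therefore distinct, and part 2 follows from part 1. $\square$

# B Regular Targets Are Generic

**Lemma B.1.** *Fix $c_0<\dots<c_k$. The linear map from scalar targets in $\mathbb P^{2k+1}$ to the values $\left(e_0,e_k,(w_j,p_j)_{0<j<k}\right)\in\mathbb R^{2k}$ is onto.*

*Proof.* Given these values, set $p_0=p_k=0$ and $S(x):=\frac16\sum_{0<j<k}w_j\,\sigma(x-c_j)^3$. By Hermite interpolation, there is a $\Psi\in\mathbb P^{2k+3}$ such that $R:=\Psi-S$ satisfies the $2k+4$ conditions

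$$R(c_j)=0,\quad R'(c_j)=p_j\quad(0\le j\le k),\qquad R''(c_0)=e_0,\quad R''(c_k)=e_k.$$

By (11), the spline $S''$ is the projection of the target $\Psi''$. Its residual $R''$ has the prescribed values. $\square$

*Proof of Theorem 3.2.* The set of targets for which $g$ has a zero is closed. By compactness, so is the set of targets with an obstruction whose intervals all have length at least $1/N$. Hence the regular targets form a $G_\delta$ set. Its density follows from the almost sure statement with $\epsilon=1,\frac12,\frac13,\dots$

We prove that statement by a parametric transversality argument. Fix $k$, condition on all $\xi_j$ with $j>2k+1$, and let $\xi:=(\xi_0,\dots,\xi_{2k+1})$. A hat denotes the last two components of a vector. Call a point $c_j$ *free* if it lies in $(0,1)$. Every obstruction with $k$ intervals solves one of finitely many systems of the following type.

- Each interior point carries either the two equations $\hat p_j=0$, or the single equation $w_j\cdot p_j=0$ together with the open condition $\hat p_j\neq0$.
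- Each end point $c_j$ either carries the two equations $\hat e_j=0$, or is not free and carries no equation.
- By (O3), at least one point carries two equations.

We treat each choice of free end points separately. Each system has more equations than free points, and its equations are $C^1$ in these points and in $\xi$.

For fixed points, Lemma B.1 shows that $\xi\mapsto(\hat e_0,\hat e_k,(\hat w_j,\hat p_j)_j)$ is affine and onto. The other components do not depend on $\xi$. Equations at different points involve different blocks of these variables, and $w_j\cdot p_j$ has the non-zero gradient $\hat p_j$ in $\hat w_j$. So the derivative of the system with respect to $\xi$ has full row rank.

The solution set is therefore a $C^1$ manifold of dimension smaller than that of $\xi$, and its projection onto the $\xi$ variables has Lebesgue measure zero. The same argument applies to the two equations $\hat g(x)=0$ in the single unknown $x$, which have full rank in $\xi_2$. Since $\xi$ has a density, Fubini's theorem and a countable union over $k$ complete the proof. $\square$
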